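\documentclass[twocolumn,aps,prl]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}

\begin{document}

\title{On universal bounds for single-time least-squares estimators of the
diffusion coefficient of Gaussian processes with stationary increments}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A generalized diffusion coefficient can be estimated by a least-squares fit,
with nonnegative weights, of the square displacements of one trajectory at $N$
equally spaced times. For fractional Brownian motion the variance of the
ergodic fit decays as $1/\ln N$. We ask whether another one-dimensional
centered Gaussian process with stationary increments can do better. For every
such process and all nonnegative weights, we show that the right tail of the
normalized estimator has exponential decay rate at most $\frac12\log_2(2N)$.
This is optimal whenever $N$ is a power of $2$. The variance is at least
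$(2-o(1))(\ln\ln N/\ln N)^2$, and at least $1/[2\log_2(2N)]$ if the mean square
displacement is nondecreasing. The $1/\ln N$ law is nevertheless not universal:
an oscillating process built from finite planes reaches variance
$O[(\ln\ln N/\ln N)^{1.26}]$. The best exponent is left open.
\end{abstract}

\maketitle

In single particle tracking, transport coefficients often have to be read off
one trajectory \cite{saxton}. In living cells and other crowded media, the
motion is frequently modelled by a Gaussian process with stationary increments
\cite{weber}. Fractional Brownian motion (fBm) is the best known member of this
class. The class also contains harmonically confined motion, superpositions of
modes with different relaxation times, and any of these blurred by stationary
Gaussian localization noise.

When the shape of the mean square displacement (MSD) is known, its amplitude
$K$ can be measured by a weighted least-squares fit of the squared distance
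from the starting point. Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin found
weights that make this single-time estimator ergodic for Brownian motion (BM)
\cite{dean1}, computed its distribution \cite{dean2}, and then treated fBm of
Hurst index $H$ \cite{source}. For a record spanning $N$ resolution times they
obtained a variance $C(H)/\ln N$, with a prefactor that is smallest near
$H=0.30$. The time-averaged MSD, a two-time functional, has a relative variance
of order $1/N$ when $H<3/4$ \cite{dengbarkai}.

The minimum of $C(H)$ shows that some kinds of memory suit the single-time fit
better than others. How much can be gained by optimizing over the process as
well as over the weights? For fBm the logarithm comes from self-similarity,
which makes square displacements decorrelate on the scale of $\ln t$. A general
process has no such symmetry, and nothing obvious prevents its displacements
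from being nearly independent at many of the $N$ times. To our knowledge this
question has not been considered.

In this paper we show that Gaussianity and stationarity of the increments
already force logarithmic behavior on every fit with nonnegative weights. For
the tail of the estimator we find a bound that is exact when $N$ is a power of
$2$. For the variance we find that $1/\ln N$ can be beaten, but only by a
further power of the logarithm, and only if the MSD is not monotone.

The mechanism is a link with persistence, the probability that a trajectory
stays on one side of its starting point \cite{bray}. An accurate estimator
makes persistence unlikely, by the Brascamp--Lieb inequality
\cite{bl,ball,cdp}, a relative of the Gaussian decoupling inequality of
Ref.~\cite{kls}. But persistence cannot be too unlikely, since the trajectory
has its maximum somewhere. Arguments based on maxima and records are standard
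for processes with stationary increments \cite{molchan,agp}. We were led to
this one by its recent use on finite abelian groups, in the sparsification of
Cayley graphs \cite{bkmt}. The example that beats $1/\ln N$ uses the classical
fact that certain finite planes have small rank modulo $2$ \cite{gm}. It is
similar in spirit to the use of Reed--Muller codes in Ref.~\cite{short}.

Let us measure time in units of the sampling interval. Throughout,
$X_t$, $t=0,1,2,\dots$, is a real centered Gaussian process with $X_0=0$ and
$\mathbb{E}\{(X_t-X_s)^2\}=K\psi(|t-s|)$, where $\psi$ is known and $K>0$.
Equivalently,
\begin{equation}\label{cov}
{\rm Cov}(X_t,X_s)=\frac K2\big[\psi(t)+\psi(s)-\psi(|t-s|)\big].
\end{equation}
For fBm, $\psi(t)=t^{2H}$. The estimate $K_f$ minimizes
\begin{equation}
F=\frac12\sum_{t=1}^N W(t)\big(X_t^2-K_f\psi(t)\big)^2,\qquad W(t)\ge0 .
\end{equation}
Times with $W(t)\psi(t)=0$ play no role. We omit them from all sums and assume
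that at least one time remains. The minimizer is given by
\begin{equation}\label{estim}
u\equiv\frac{K_f}{K}=\sum_t w_t\,\frac{X_t^2}{K\psi(t)},\quad
w_t=\frac{W(t)\psi(t)^2}{\sum_s W(s)\psi(s)^2}.
\end{equation}
Thus $\mathbb{E}\{u\}=1$, and $(w_t)$ can be any probability vector on the
times $t\le N$ with $\psi(t)>0$.

Write $X_t=\sqrt{K\psi(t)}\;v_t\cdot Z$, where $Z$ is a standard Gaussian
vector in $\mathbb{R}^N$ and the $v_t$ are unit vectors. Then
$\rho_{st}=v_s\cdot v_t$ is the correlation coefficient of $X_s$ and $X_t$.
The matrix $\Sigma=\sum_t w_t\,v_tv_t^{\top}$ has eigenvalues
$\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum $1$, and
\begin{gather}
u=Z\cdot\Sigma Z=\sum_j\lambda_j\xi_j^2,\label{chi}\\
{\rm Var}(u)=2\sum_j\lambda_j^2=2\sum_{s,t}w_sw_t\rho_{st}^2,\label{var}
\end{gather}
where the $\xi_j$ are independent standard Gaussians. Set $\kappa=1/\lambda_1$.
Since $\lambda_1\xi_1^2\le u\le\lambda_1|Z|^2$, this number is twice the decay
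rate of the right tail:
\begin{equation}\label{tail}
\lim_{x\to\infty}\frac1x\ln\mathbb{P}(u>x)=-\frac\kappa2 .
\end{equation}
A mean of $k$ independent squares has $\kappa=k$, so $\kappa$ counts effective
degrees of freedom. By Eq.~(\ref{var}),
\begin{equation}\label{sandwich}
2/\kappa^2\le{\rm Var}(u)\le2/\kappa .
\end{equation}
For example, take BM with $w_t\propto1/t$, the discrete form of the ergodic
choice of Ref.~\cite{dean1}. Hardy's inequality
$\sum_t X_t^2/t^2\le4\sum_t(X_t-X_{t-1})^2$ gives $\kappa\ge\frac14\ln N$, and
hence ${\rm Var}(u)\le8/\ln N$.

Let $p_N=\mathbb{P}(X_t\le0\text{ for }1\le t\le N)$ be the persistence
probability. We prove three statements.

(I) \emph{For every process satisfying Eq.~(\ref{cov}), every $N\ge1$ and all
nonnegative weights,}
\begin{equation}\label{main}
\kappa\le\log_2(1/p_N)\le\log_2(2N).
\end{equation}
\emph{The supremum of $\kappa$ over processes and weights is at least
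$\lfloor\log_2(2N)\rfloor$. It therefore equals $\log_2(2N)$ when $N$ is a
power of $2$.}

(II) \emph{Uniformly over the same processes and weights, as $N\to\infty$,}
\begin{equation}\label{varlow}
{\rm Var}(u)\ge\big(2-o(1)\big)\Big(\frac{\ln\ln N}{\ln N}\Big)^2 .
\end{equation}
\emph{If $\psi$ is nondecreasing, then for every $N\ge1$,}
\begin{equation}\label{mono}
{\rm Var}(u)\ge\frac1{2\log_2(2N)} .
\end{equation}

(III) \emph{There are a constant $C$ and a single process satisfying
Eq.~(\ref{cov}) such that, for every large $N$, suitable nonnegative weights
give}
\begin{equation}\label{varup}
{\rm Var}(u)\le C\Big(\frac{\ln\ln N}{\ln N}\Big)^{\gamma},\quad
\gamma=\frac{\ln4}{\ln3}=1.26\ldots
\end{equation}

We begin with the second inequality in Eq.~(\ref{main}). Among the times
$0,\dots,2N-1$, the trajectory is maximal at some $j$. If $j\le N-1$, then
$X_{j+t}-X_j\le0$ for $1\le t\le N$. If $j\ge N$, then $X_{j-t}-X_j\le0$ for
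$1\le t\le N$. For each fixed $j$, the relevant vector of increments has the
covariance (\ref{cov}), and hence the law of $(X_1,\dots,X_N)$. So $2N$ events,
each of probability $p_N$, cover the sample space, and
\begin{equation}\label{pers}
p_N\ge\frac1{2N}.
\end{equation}

For the first inequality we need the following case of the Gaussian
Brascamp--Lieb inequality \cite{bl,ball,cdp}. Let $\Phi$ be the standard normal
distribution function. If finitely many unit vectors $e_t$ and numbers
$c_t\ge0$ satisfy $\sum_tc_t\,e_te_t^{\top}\le I$, then for all real $b_t$,
\begin{equation}\label{BL}
\mathbb{P}(e_t\cdot Z\le b_t\text{ for all }t)\le\prod_t\Phi(b_t)^{c_t}.
\end{equation}

For completeness we recall the heat-flow proof \cite{cll}, in martingale form.
Let $B_r$, $0\le r\le1$, be a standard vector BM with $B_1=Z$. For $r<1$ the
positive martingales $M_t(r)=\Phi[(b_t-e_t\cdot B_r)/\sqrt{1-r}]$ obey
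equations of the form $dM_t=M_th_t\,e_t\cdot dB_r$. By It\^o's formula, the
drift of $M=\prod_tM_t^{c_t}$ is
\begin{equation}
\frac M2\Big(|y|^2-\sum_tc_th_t^2\Big),\qquad y=\sum_tc_th_te_t .
\end{equation}
The Cauchy--Schwarz inequality and the hypothesis give
$|y|^2=\sum_tc_th_t\,e_t\cdot y\le(\sum_tc_th_t^2)^{1/2}|y|$, so the drift is
nonpositive. Hence $M$ is a positive supermartingale. On the event in
Eq.~(\ref{BL}) it tends almost surely to $1$ as $r\to1$, and Fatou's lemma
bounds the probability of that event by $M(0)$, as claimed.

Now take $e_t=v_t$, $b_t=0$ and $c_t=\kappa w_t$. The hypothesis holds because
$\kappa\Sigma\le I$, and $\sum_tc_t=\kappa$. We obtain $p_N\le2^{-\kappa}$,
which proves Eq.~(\ref{main}). Note that a persistence exponent translates
directly into a limit on the estimator. For fBm, $p_N=N^{H-1+o(1)}$
\cite{molchan,agp}, so no weights give more than $(1-H+o(1))\log_2N$ effective
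degrees of freedom.

To see that Eq.~(\ref{main}) is optimal, we use oscillating modes. Let $\zeta$
have independent standard Gaussian real and imaginary parts. Its law is
invariant under rotations, so ${\rm Re}[\zeta(e^{i\theta t}-1)]$ has stationary
increments for every frequency $\theta$. So does any $L^2$-convergent sum of
independent multiples of such modes. For complex $a$ and $b$ we have
\begin{equation}\label{mode}
\mathbb{E}\{{\rm Re}(\zeta a)\,{\rm Re}(\zeta b)\}={\rm Re}(a\bar b).
\end{equation}
With independent copies $\zeta_j$ and $0<\delta<1$, consider
\begin{equation}\label{dyadic}
X_t=\sum_{j\ge0}\delta^j\,{\rm Re}\big[\zeta_j(e^{i\pi t/2^j}-1)\big].
\end{equation}
At $t=2^l$ the modes with $j<l$ vanish, so
\begin{equation}
U_l\equiv\frac{X_{2^l}}{2\delta^l}
=\sum_{r\ge0}\delta^r\,{\rm Re}\Big[\zeta_{l+r}\frac{e^{i\pi/2^r}-1}{2}\Big].
\end{equation}
The term $r=0$ has variance $1$, so $\mathbb{E}\{U_l^2\}\ge1$. For fixed $r$,
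the terms belonging to different $l$ are independent, with variance at most
$\delta^{2r}$. The triangle inequality in $L^2$ therefore gives
$\mathbb{E}\{(\sum_la_lU_l)^2\}\le(1-\delta)^{-2}\sum_la_l^2$ for real $a_l$.

Let $J=\lfloor\log_2(2N)\rfloor$, so that $2^{J-1}\le N$, and choose weights
with $u\propto\sum_{l<J}U_l^2$. Then $\kappa$ is the ratio of the trace to the
largest eigenvalue of the covariance matrix of $U_0,\dots,U_{J-1}$. Thus
$\kappa\ge(1-\delta)^2J$, and letting $\delta\to0$ completes the proof of (I).

Statement (I) also controls errors of a fixed size $\eta>0$. Write
$u-1=\lambda_1(\xi_1^2-1)+R$, where $R$ is centered and independent of $\xi_1$.
The fourth cumulant of $R$ is $48\sum_{j\ge2}\lambda_j^4$, so
$\mathbb{E}\{R^4\}\le15\,\mathbb{E}\{R^2\}^2$. H\"older's inequality then gives
$\mathbb{E}\{|R|\}^2\ge\mathbb{E}\{R^2\}/15$. The positive part of $R$ has mean
$\mathbb{E}\{|R|\}/2$, so $\mathbb{P}(R\ge0)\ge1/60$ by the Cauchy--Schwarz
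inequality. Consequently, for all processes and weights,
\begin{align}
\mathbb{P}(u\ge1+\eta)&\ge\tfrac1{60}\,
\mathbb{P}\big(\xi_1^2\ge1+\eta\log_2(2N)\big)\nonumber\\
&=N^{-\eta/(2\ln2)-o(1)}.\label{over}
\end{align}
For the process (\ref{dyadic}) with $\delta\to0$, $u$ becomes a mean of $J$
independent squares, and this probability is
$N^{-[\eta-\ln(1+\eta)]/(2\ln2)+o(1)}$. The smallest possible risk of
overestimating $K$ thus lies between two powers of $N$, whose exponents agree
to leading order for large $\eta$.

We turn next to the variance, starting with Eq.~(\ref{mono}). Suppose that
$\psi$ is nondecreasing, and split $\{1,\dots,N\}$ among the $J$ blocks
$[2^l,2^{l+1})$. If $s\le t$ lie in one block, then $t-s<s$, so
$\psi(t-s)\le\psi(s)\le\psi(t)$. Equation~(\ref{cov}) gives
$\rho_{st}\ge\frac12\sqrt{\psi(t)/\psi(s)}\ge\frac12$. If $\bar w_l$ is the
total weight of block $l$, Eq.~(\ref{var}) yields
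${\rm Var}(u)\ge\frac12\sum_l\bar w_l^2\ge1/(2J)$, as required. The BM example
shows that this order is attained.

For general $\psi$, Eqs.~(\ref{sandwich}) and (\ref{main}) already give
${\rm Var}(u)\ge2/[\log_2(2N)]^2$. To obtain Eq.~(\ref{varlow}) we apply
Eq.~(\ref{BL}) after conditioning on the largest modes. Put $L=\ln(2N)$ and
$V=\sum_j\lambda_j^2$. We may assume $V\le(\ln L/L)^2$, since otherwise there
is nothing to prove. Fix $0<a<1/2$, set $\tau=L^{a-2}$, and let $\Pi$ be the
orthogonal projector onto the eigenvectors of $\Sigma$ with eigenvalue larger
than $\tau$. Define $m_t=v_t\cdot\Pi Z$, $\sigma_t=|(I-\Pi)v_t|$ and
\begin{equation}
u'=\sum_tw_tm_t^2=\sum_{\lambda_j>\tau}\lambda_j\xi_j^2 .
\end{equation}
Then $\mathbb{E}\{u'\}\le V/\tau\le L^{-a}\ln^2L=o(1)$, and
$A\equiv\sum_tw_t\sigma_t^2=1-\mathbb{E}\{u'\}=1-o(1)$.

For the times with $\sigma_t>0$, take $e_t=(I-\Pi)v_t/\sigma_t$ and
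$c_t=w_t\sigma_t^2/\tau$. These satisfy
\begin{equation}
\sum_tc_t\,e_te_t^{\top}=\frac1\tau(I-\Pi)\Sigma(I-\Pi)\le I .
\end{equation}
The variables $e_t\cdot Z$ are independent of $\Pi Z$, and $X_t\le0$ implies
$e_t\cdot Z\le|m_t|/\sigma_t$. The function $g(x)=1-\Phi(\sqrt x)$ is
decreasing and convex on $[0,\infty)$. By Eq.~(\ref{BL}), the bound
$1-g\le e^{-g}$ and Jensen's inequality, the conditional probability of
persistence given $\Pi Z$ is at most
\begin{equation}\label{cond}
\exp\Big[-\sum_tc_t\,g\Big(\frac{m_t^2}{\sigma_t^2}\Big)\Big]
\le\exp\Big[-\frac A\tau\,g\Big(\frac{u'}A\Big)\Big].
\end{equation}
Let $x_0=2(1-2a)\ln L$, so that $g(x_0/A)=L^{2a-1+o(1)}$. When $u'\le x_0$, the
right side of Eq.~(\ref{cond}) is at most $\exp(-L^{1+a+o(1)})$, which is below
$e^{-L}/2$ for large $N$. Since $p_N\ge e^{-L}$ by Eq.~(\ref{pers}), we must
have $\mathbb{P}(u'>x_0)\ge e^{-L}/2$.

On the other hand, let $\mu=(1-a)/(2\sqrt V)$. Then $2\mu\lambda_j\le1-a$, so
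$-\frac12\ln(1-2\mu\lambda_j)\le\mu\lambda_j/a$. The exponential Markov
inequality gives
\begin{equation}
\mathbb{P}(u'>x_0)\le\exp\big[-\mu\big(x_0-\mathbb{E}\{u'\}/a\big)\big].
\end{equation}
Comparing the two bounds, we get $\mu(x_0-o(1))\le L+\ln2$, that is,
\begin{equation}
\sqrt V\ge\big(1-o(1)\big)(1-a)(1-2a)\,\frac{\ln L}{L}.
\end{equation}
All error terms depend only on $N$ and $a$, and $a$ is arbitrarily small. This
proves Eq.~(\ref{varlow}), and hence (II).

It remains to prove (III). Equation~(\ref{var}) suggests looking for many times
whose displacements are all weakly correlated. We index the times by the points
of a finite plane and the modes by its lines. We then arrange that, up to a
small error, each mode is visible only at the points of its own line.

Let $k\ge4$ and $q=2^k$, and let $\mathbb{F}_q$ be the field with $q$ elements.
For $x,y\in\mathbb{F}_q^2$, set $I_{xy}=1$ if the point $x$ lies on the line
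$x_2=y_1x_1+y_2$, and $I_{xy}=0$ otherwise. Each point lies on $q$ of these
lines, and two distinct points share at most one. In $\mathbb{F}_q$ every
nonzero element has $(q-1)$th power equal to $1$, and squaring is additive.
Since $q-1=\sum_{j<k}2^j$,
\begin{equation}
I_{xy}=1+\prod_{j=0}^{k-1}\Big(x_2^{2^j}+y_2^{2^j}+x_1^{2^j}y_1^{2^j}\Big).
\end{equation}
On expanding, this is a sum of $n=3^k+1$ terms, each a function of $x$ times a
function of $y$. The matrix $(I_{xy})$ therefore has rank at most $n$ over
$\mathbb{F}_q$, and hence over $\mathbb{F}_2$ (compare Ref.~\cite{gm}). So
there are digits $\alpha_{xj},\beta_{yj}\in\{0,1\}$ with
$I_{xy}\equiv\sum_{j=0}^{n-1}\alpha_{xj}\beta_{yj}\pmod2$.

With the base $Q=q^4$, define times and frequencies
\begin{equation}
t_x=\sum_{j=0}^{n-1}\alpha_{xj}Q^j,\qquad
\theta_y=\pi\sum_{l=0}^{n-1}\beta_{yl}Q^{-l}.
\end{equation}
In the double sum for $t_x\theta_y/\pi$, the terms with $j>l$ are even
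integers. Those with $j=l$ add up to an integer with the parity of $I_{xy}$.
Those with $j<l$ add up to at most $n/(Q-1)$. As $n\le q^2$ and $q\ge16$,
\begin{equation}\label{phase}
\big|e^{it_x\theta_y}-1+2I_{xy}\big|\le\frac{\pi n}{Q-1}\le\frac1{4q}.
\end{equation}
With independent copies $\zeta_y$ of $\zeta$, define for real $t$
\begin{equation}
Y^{(k)}_t=\sum_{y\in\mathbb{F}_q^2}{\rm Re}\big[\zeta_y(e^{i\theta_yt}-1)\big].
\end{equation}
This process has variance at most $4q^2=4^{k+1}$. It vanishes at all multiples
of $P_k=Q^n$, and every $t_x$ is smaller than $P_k$. By Eqs.~(\ref{mode}) and
(\ref{phase}),
\begin{equation}\label{block}
\Big|{\rm Cov}\big(Y^{(k)}_{t_x},Y^{(k)}_{t_{x'}}\big)
-4\sum_yI_{xy}I_{x'y}\Big|\le\frac{17}{16}.
\end{equation}
Indeed, the two cross terms contribute at most $2q\cdot\frac1{4q}$ each, and
the products of errors contribute at most $q^2/(4q)^2$.

To get one process that works for all $N$, take the blocks $Y^{(k)}$
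independent, set $T_4=1$ and $T_{k+1}=T_kP_k$, and let
\begin{equation}\label{planes}
X_t=\sum_{k\ge4}2^{-k^2}\,Y^{(k)}_{t/T_k}.
\end{equation}
Fix $k$ and observe $X$ at the times $T_kt_x$. The earlier blocks vanish there.
The later blocks change each covariance by at most
$\sum_{r>k}4^{r+1-r^2}\le\frac12\,4^{-k^2}$. By Eq.~(\ref{block}), in units of
$4^{-k^2}$, the variances are at least $4q-2\ge3q$ and the covariances for
$x\ne x'$ are at most $6$ in modulus. The $q^2$ times are thus positive and
distinct, and all their mutual correlations satisfy $|\rho|\le2/q$. Giving each
of them the weight $q^{-2}$, we find from Eq.~(\ref{var}) that
\begin{equation}
{\rm Var}(u)\le\frac2{q^2}+\frac8{q^2}=\frac{10}{4^k}.
\end{equation}
The times used are smaller than $T_{k+1}$, and
\begin{equation}
\log_2T_{k+1}=\sum_{r=4}^k4r(3^r+1)\le8k\,3^k .
\end{equation}
Given a large $N$, choose the largest $k$ with $8k\,3^k\le\log_2N$. Then $3^k$
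is at least a constant times $\ln N/\ln\ln N$. Since $4^k=(3^k)^\gamma$, this
proves (III).

The errors of this estimator are strongly asymmetric. Equation~(\ref{chi})
gives $\mathbb{E}\{e^{-\mu(u-1)}\}\le e^{\mu^2V}$ for $\mu\ge0$, and so
$\mathbb{P}(u\le1-\eta)\le\exp[-\eta^2/(2{\rm Var}(u))]$. For the process
(\ref{planes}), the probability of underestimating $K$ by a fixed fraction
therefore decays faster than any power of $N$. By Eq.~(\ref{over}), the
probability of overestimating it does not.

Finally, we comment on two of the assumptions. For a centered Gaussian process
with stationary increments in $d$ dimensions, the fit uses $|X_t|^2$. Each
coordinate contributes a diagonal block to the weighted covariance matrix.
Applying (I) to each block and adding the traces gives
$\kappa\le d\log_2(2N)$, whatever the correlations between coordinates.

The sign of the weights, by contrast, is essential. For $N\ge2$ let
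$m=\lfloor N/2\rfloor$. Take independent standard Gaussians $G_1,\dots,G_m$,
extend them to a stationary sequence by $G_{t+m}=-G_t$, and put $X_t=G_t-G_0$.
Then $X_t^2+X_{t+m}^2-\frac12X_m^2=2G_t^2$. A signed combination of square
displacements thus reproduces $m^{-1}\sum_{t=1}^mG_t^2$, which has variance
$2/m$.

In conclusion, the slow convergence found in Ref.~\cite{source} is not a
peculiarity of fBm. For any one-dimensional centered Gaussian process with
stationary increments, a single-time fit with nonnegative weights gains at most
one effective degree of freedom per doubling of the record, in the sense of
Eq.~(\ref{main}). With a million frames there are fewer than $21$. The relative
standard deviation of $K_f$ then exceeds $6\%$ for every such process, and
$15\%$ if the MSD is nondecreasing.

The variance can decay faster than $1/\ln N$, although our example is
artificial and is not proposed as a model of tracer motion. We have not
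determined the best exponent of the logarithm, which lies between $\ln4/\ln3$
and $2$. The question is tied to finite geometry. Our block construction applies
to any projective plane of order $q$ whose incidence matrix has binary rank
$n$, and gives ${\rm Var}(u)=O(q^{-2})$ with $\ln N=O(n\ln q)$. Showing that
$\ln4/\ln3$ is optimal would thus force $n\ge q^{\log_23-o(1)}$ for every such
plane. For $q=2^k$ this is an asymptotic form of the Hamada--Sachar conjecture
\cite{assmus}, whereas the classical bound of Bruen and Ott is of order
$q^{3/2}$ \cite{bruenott}.

\end{document}
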